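\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{rem}{Remark}

\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\desc}{\operatorname{desc}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\begin{frontmatter}

\title{A short proof that clade probabilities determine\\ the species tree topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multispecies coalescent model, the probabilities of clades on gene
trees determine the topology of the species tree. Allman, Degnan and Rhodes
proved this for generic edge lengths using linear invariants, and later for all
positive edge lengths by showing that the expected STAR distance is an
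ultrametric fitting the species tree.

We give a direct proof by a coupling. When lineages are suitably numbered, the
gene tree clades that contain one gene but not another are counted by a waiting
time along a single path of the species tree. This waiting time can only grow as
the common ancestor of the two taxa moves up the path, and the clades of the
species tree can be read from its mean. The argument has no cases, and it covers
all positive edge lengths, non-binary trees, and multiple samples per species.
The same device yields the linear invariants and shows that they characterize
the clades of a binary species tree with no exceptional edge lengths.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Different genes sampled from the same species often have different genealogies.
One cause is incomplete lineage sorting, the failure of gene lineages to merge
in the first ancestral population that they share. The \emph{multispecies
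coalescent} \cite{PN,RY} models this effect by assigning to each species tree a
distribution of gene trees. That distribution has too many terms to estimate
unless there are few taxa, so one would like to know which summaries of it still
determine the species tree.

A natural summary records, for each set of genes, the probability that it is a
\emph{clade} on the gene tree. Greedily assembling the most probable clades can
give the wrong species tree, even when the probabilities are known exactly
\cite{DDBR}. Nevertheless, Allman, Degnan and Rhodes \cite[Corollary~12]{ADR11}
showed that clade probabilities determine the topology of a binary species tree
with generic edge lengths. They attach linear invariants to each clade of the
species tree, use extreme edge lengths to show that some invariant of each
non-clade is not identically zero, and then discard the edge lengths at which it
vanishes.

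The same authors later found a shorter proof \cite[Theorem~3.2 and
Section~5]{ADR13}, which is the simplest we know of and the closest to ours. It
holds for all positive edge lengths and for non-binary trees. They express the
expected STAR distance of Liu et al.\ \cite{LYPE} through clade probabilities,
and verify the three-point condition for an ultrametric on every triple of taxa.
For a resolved triple, they split each expectation according to whether the two
closer lineages coalesce below the common ancestor of all three. One part is
compared term by term over gene trees, and the other by exchangeability of
lineages. This is done once for an inequality and once for an equality, and
unresolved triples form a further case. Kreidl \cite{Kreidl} used a similar
splitting for quartets on unrooted gene trees.

Here we replace the analysis of triples by one coupling. In
Section~\ref{sec:defs} we describe the coalescent as a random list of
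instructions of the form ``merge lineages $i$ and $j$,'' with the numbering of
the lineages left to us. To study two genes, we number their lineages $1$ and
$2$. They then merge at the first instruction ``merge $1$ and $2$'' above the
common ancestor of their taxa. The first such instruction above a higher node
can come no sooner, and in Section~\ref{sec:id} this observation gives the
theorem. In Section~\ref{sec:inv}, which is not needed for identifiability, we
recover the invariants of \cite{ADR11} and remove the genericity assumption from
their converse. No result of the papers above is used in the proofs.

The identifiability statement is that of \cite{ADR13}, and our statistic is a
shifted and rescaled form of the expected STAR distance; what we contribute is
the proof. Separating the number of lineages from the choice of merging pairs
goes back to Kingman \cite{Kingman}, and letting random events act on numbered
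positions is familiar from the lookdown construction of Donnelly and Kurtz
\cite{DK}.

\section{Definitions}\label{sec:defs}

Our notation follows \cite{ADR11}. A \emph{species tree} $\sigma=(\psi,\lambda)$
on a finite set $\mathcal X$ of at least two taxa consists of a rooted tree
$\psi$ with leaf set $\mathcal X$, together with positive lengths $\lambda$ for
its internal edges. Every internal node has at least two children, and $\psi$
need not be binary. The root is at the top. We write $\desc(v)$ for the set of
taxa at or below a node $v$, and $\MRCA$ for the most recent common ancestor on
$\psi$. The sets $\desc(v)$ are the \emph{clades} on $\psi$. Ordered by
inclusion, they determine $\psi$.

One gene is sampled from each taxon. The genes from $a,b,\dots$ are $A,B,\dots$,
and $\mathcal C_g$ is the set of genes from $\mathcal C\subseteq\mathcal X$. In
the \emph{multispecies coalescent}, each edge of $\psi$ is a population, and one
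more population, of infinite length, lies above the root. A lineage starts at
each leaf and moves upward. While a population holds $k\ge2$ lineages, events
occur in it at rate $\binom k2$, and at each event a uniformly chosen pair of
these lineages merges. The mergers form the \emph{gene tree}, whose clades are
the sets of genes carried by the lineages, singletons included. The probability
that $\mathcal C_g$ is a clade on the gene tree is denoted
$\PP_\sigma(\mathcal C_g)$.

\begin{defn}
A \emph{schedule} is the random list of events obtained by running this process
on the counts of lineages alone. Each leaf contributes a count of $1$, and
counts are added where populations join. While the count in a population is
$k\ge2$, events occur at rate $\binom k2$. Each event receives as its
\emph{mark} a fresh, uniformly chosen pair $\{i,j\}\subseteq\{1,\dots,k\}$, and
lowers the count by one.
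\end{defn}

\begin{defn}
A \emph{numbering rule} assigns the numbers $1,\dots,k$ to the $k$ lineages in a
population just before each event, using only what has happened below that
event. It turns a schedule into a gene tree: at each event, merge the two
lineages whose numbers form the mark.
\end{defn}

\begin{lem}\label{lem:rule}
For every numbering rule, the resulting gene tree has the multispecies
coalescent distribution.
\end{lem}

\begin{proof}
The counts are the numbers of lineages, so events occur at the correct rates.
The numbering is fixed before the mark is drawn, so the merging pair is uniform
given the past.
\end{proof}

\section{Identifying clades}\label{sec:id}

For taxa $a$ and $b$, let
\[
w(a,b)=\sum_{\substack{\mathcal C\subseteq\mathcal X\\ a\in\mathcal C,\ b\notin\mathcal C}}
\PP_\sigma(\mathcal C_g).
\]
This is the expected number of gene tree clades that contain $A$ but not $B$.

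\begin{lem}\label{lem:wait}
Fix a taxon $a$. For $b\ne a$, the value $w(a,b)$ depends only on the node
$\MRCA(a,b)$, and it strictly increases as this node moves toward the root.
\end{lem}

\begin{proof}
Follow the path from $a$ up through the population above the root. For an
internal node $v$ on this path, let $N(v)$ be the number of events on the path
whose marks contain $1$, counted from $a$ up to and including \emph{the first
event above $v$ marked $\{1,2\}$}. Such an event exists, since the final event
above the root has that mark. Note that $N(v)$ is a function of the schedule
alone.

Given $b\ne a$, let $v=\MRCA(a,b)$. Use a rule that always gives the lineage of
$A$ the number $1$, and gives the lineage of $B$ the number $2$ whenever it is a
different lineage in the same population. The lineage of $A$ then merges at
exactly those events on the path whose marks contain $1$. The lineage of $B$
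enters the path at $v$, so it joins that of $A$ at the first event above $v$
marked $\{1,2\}$. The clades containing $A$ but not $B$ are the sets carried by
the lineage of $A$ just before each of its mergers, up to and including this
one. There are $N(v)$ of them, so Lemma~\ref{lem:rule} gives
\[
w(a,b)=\EE\,N(v).
\]

If $u$ is an internal node below $v$ on the path, then $N(u)\le N(v)$ for every
schedule, with strict inequality when some event between $u$ and $v$ is marked
$\{1,2\}$. This has positive probability, because the edge above $u$ has
positive length and at least two lineages enter it. Hence
$\EE\,N(u)<\EE\,N(v)$.
\end{proof}

\begin{thm}\label{thm:main}
For every species tree $\sigma=(\psi,\lambda)$, binary or not, the clade
probabilities under the multispecies coalescent determine $\psi$. Explicitly,
for distinct taxa $a$ and $c$,
\[
\desc(\MRCA(a,c))=\{\,b\in\mathcal X : w(a,b)\le w(a,c)\,\}.
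\]
\end{thm}

\begin{proof}
Both sides contain $a$, as $w(a,a)=0$. By Lemma~\ref{lem:wait}, a taxon $b\ne a$
lies in the right side exactly when $\MRCA(a,b)$ is at or below $\MRCA(a,c)$,
that is, when it lies in the left side. Every internal node is the $\MRCA$ of
two taxa, so this gives all clades on $\psi$ other than the singletons.
\end{proof}

This contains the generic result \cite[Corollary~12]{ADR11}. It also contains
the extension to multiple samples \cite[Corollary~14]{ADR11}. If $\delta\ge2$
individuals are sampled from a taxon, its pendant edge is given a positive
length, and we attach $\delta$ new leaves as children of that taxon. The
coalescent with multiple samples is just the coalescent with one sample per leaf
on the resulting \emph{extended species tree}, to which Theorem~\ref{thm:main}
applies.

\begin{cor}
When any fixed positive number of individuals is sampled from each taxon, the
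clade probabilities determine the topology of the extended species tree, for all
positive edge lengths.
\end{cor}

\begin{example}
To see the coupling at work, let $\psi=(((a,b),c),d)$, with internal nodes
$v_1,v_2,v_3$ from the bottom up. Suppose the schedule has one event between
$v_2$ and $v_3$, marked $\{1,2\}$, and then two above the root, marked $\{1,3\}$
and $\{1,2\}$. Then $N(v_1)=N(v_2)=1$ and $N(v_3)=3$. With the unspecified
numbers assigned alphabetically, the rules for $b$, $c$ and $d$ produce
\[
(((A,B),D),C),\qquad (((A,C),D),B),\qquad (((A,B),C),D).
\]
The first tree has one clade containing $A$ but not $B$, the second has one
containing $A$ but not $C$, and the third has three containing $A$ but not $D$.
\end{example}

\begin{rem}
The proof of Lemma~\ref{lem:wait} also bounds the increase. Above an internal
node, the count cannot fall below $2$ before an event marked $\{1,2\}$, and
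until then such events occur at rate $1$. So if $\MRCA(a,c)$ lies at distance
$t$ above $\MRCA(a,b)$, with $b\ne a$, then
\[
w(a,c)-w(a,b)\ge 1-e^{-t},
\]
whatever the number of taxa and the other edge lengths.
\end{rem}

\section{Clade invariants}\label{sec:inv}

In \cite{ADR11}, clades are identified by the vanishing of linear invariants. We
now obtain that form of the result as well. Let $\mathcal A\subsetneq\mathcal
X$, let $a,b\in\mathcal A$ be distinct, and let $\mathcal D$ be a non-empty
subset of $\mathcal X\smallsetminus\mathcal A$. The associated invariant is
\[
I_{a,b}(\mathcal A,\mathcal D)=
\sum_{\mathcal S\subseteq\mathcal A\smallsetminus\{a,b\}}
\Bigl(\PP_\sigma(\mathcal S_g\cup\{A\}\cup\mathcal D_g)
-\PP_\sigma(\mathcal S_g\cup\{B\}\cup\mathcal D_g)\Bigr).
\]
Part (i) below is \cite[Theorem~6]{ADR11}. Part (ii) extends
\cite[Lemma~10 and Theorem~11]{ADR11} from generic edge lengths to all positive
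ones.

\begin{thm}\label{thm:inv}
Let $\mathcal A\subsetneq\mathcal X$ have at least two elements.
\begin{enumerate}
\item[(i)] If $\mathcal A$ is a clade on $\psi$, then every
$I_{a,b}(\mathcal A,\mathcal D)$ is zero.
\item[(ii)] If $\mathcal A$ is not a clade on $\psi$, and $\MRCA(\mathcal A)$
has exactly two children, then some $I_{a,b}(\mathcal A,\mathcal D)$ is
positive.
\end{enumerate}
In particular, if $\psi$ is binary, then $\mathcal A$ is a clade on $\psi$
exactly when all of its invariants vanish.
\end{thm}

\begin{proof}
Let $q_{\mathcal D}(a)$ be the expected number of gene tree clades that contain
$A$ and whose genes outside $\mathcal A_g$ are exactly $\mathcal D_g$. Clades
containing both $A$ and $B$ cancel in the difference, so
\[
I_{a,b}(\mathcal A,\mathcal D)=q_{\mathcal D}(a)-q_{\mathcal D}(b).
\]

For (i), let $\mathcal A=\desc(v)$. Number the lineages of each population by
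their places in a list. Concatenate lists in a fixed order where populations
join, and at an event marked $\{i,j\}$ with $i<j$, put the merged lineage in
place $i$ and delete place $j$. Make one exception: after concatenating at $v$,
move the lineage of $A$ to the front. The clades counted by $q_{\mathcal D}(a)$
all arise above $v$, as $\mathcal D$ is non-empty. They correspond to the events
that are ancestral to the front lineage at $v$ and, among the genes outside
$\mathcal A_g$, to exactly $\mathcal D_g$. The lineages at $v$ carry no genes
outside $\mathcal A_g$, so this set of events is determined by the schedule and
does not depend on the choice of $a\in\mathcal A$. By Lemma~\ref{lem:rule},
$q_{\mathcal D}(a)=q_{\mathcal D}(b)$.

For (ii), let $v=\MRCA(\mathcal A)$ and choose
$c\in\desc(v)\smallsetminus\mathcal A$. The clades of both children of $v$ meet
$\mathcal A$. Choose $a\in\mathcal A$ in the one containing $c$, and
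$b\in\mathcal A$ in the other. The sum of $q_{\mathcal D}(a)$ over all
$\mathcal D\ni c$ is the expected number of clades containing both $A$ and $C$,
and likewise for $b$. Therefore
\[
\sum_{\mathcal D\ni c} I_{a,b}(\mathcal A,\mathcal D)=w(c,b)-w(c,a).
\]
Since $\MRCA(c,a)$ is strictly below $v=\MRCA(c,b)$, this is positive by
Lemma~\ref{lem:wait}.
\end{proof}

\section{Discussion}

Identifiability of the species tree topology comes down to the inequality
$N(u)\le N(v)$, which holds for every schedule. Two choices make such an
inequality possible. First, we count clades upward from a leaf, whereas STAR
counts downward from the root of the gene tree. For fixed $a$ the means carry
the same information: by \cite[Section~5]{ADR13}, $w(a,b)$ differs from half the
expected STAR distance by a term depending only on $a$. But the upward count is
a waiting time. Second, we use a different gene tree for each $b$, all built
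from one schedule. On a single gene tree, $A$ may meet a distant relative before
a close one, and the case analysis in \cite{ADR13} serves to show that such
outcomes cancel on average. Under the coupling there is nothing to cancel.

The proof never uses how many children a node has, beyond there being at least
two. This is why polytomies and multiple samples need no separate treatment. It
also needs no formula for $\EE\,N(v)$, which in general depends on edge lengths
throughout the tree. For the same reason, it does not address the conjecture in
\cite{ADR11} that clade probabilities determine those lengths.

\end{document}
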